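\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Unf}{\mathit{Unf}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\run}{\mathit{run}}

\title{Deciding the Existence of Loops of Bounded Length\\ in Term Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loop is a rewrite sequence that leads from a term to a term embedding an
instance of it. The existence of a loop is undecidable. We prove that the
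existence of a loop of length at most $k$ is decidable, given $k$ and an
arbitrary finite term rewrite system. No linearity condition is needed; rewriting
is not restricted by a strategy. The difficulty is that a bound on the number of
steps does not bound their depth. We show that a sequence of rules which loops,
while none of its proper subsequences does, has a loop whose positions are
computably bounded. This reduces the problem to finitely many semi-unification
tests. We also give a three-rule system that has a loop although its dependency
pair unfolding terminates, which answers a question of Payet.
\end{abstract}

\section{Introduction}\label{sect:intro}

Most automatic proofs of non-termination of a term rewrite system (TRS) exhibit
a loop. This paper is about the limits of that method. We state the main result
in Section~\ref{sect:intro-loops}, explain in Section~\ref{sect:intro-unf} why
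the usual search by unfolding does not yield it, and outline the proof in
Section~\ref{sect:intro-proof}.

\subsection{Loops}\label{sect:intro-loops}

Payet~\cite{payet23} defines loops relative to a sequence of rules and a
compatible relation. For term rewriting, the relation is ``embeds an instance
of''. A \emph{loop for} $w=\seq{r_1,\dots,r_k}$, where $k\geq 1$, is then a
rewrite sequence
\begin{equation}\label{eq:loop}
  t_0 \to_{(r_1,p_1)} t_1 \to_{(r_2,p_2)} \cdots \to_{(r_k,p_k)} t_k
  \qquad\text{with}\qquad t_k|_q = t_0\sigma
\end{equation}
for some position $q$ and substitution $\sigma$. Its \emph{length} is $k$ and
its \emph{positions} are $p_1,\dots,p_k,q$. The sequence $w$ specifies neither
the positions, nor $t_0$, nor $\sigma$. We call $w$ \emph{looping} if there is a
loop for it.

Whether a TRS has a loop is undecidable~\cite{gmoz02}, so the natural question
is whether the search can be completed for each length in turn. For string
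rewriting it can~\cite{kurth96,geser02}. For terms, a single step at the root is
handled by semi-unification~\cite{kmns91}. We know of no earlier decision
procedure for arbitrary TRSs and lengths.

\begin{theorem}\label{thm:main}
  Given a finite sequence $w$ of rules, it is decidable whether some non-empty
  subsequence of $w$ is looping. In particular, given a finite TRS $\cR$ and an
  integer $k$, it is decidable whether $\cR$ has a loop of length at most $k$.
  In both cases a loop can be computed if there is one.
\end{theorem}

Subsequences need not be contiguous. The rules may be non-linear on both sides,
erasing, collapsing and overlapping. We do not decide whether $w$ \emph{itself}
is looping when one of its proper subsequences already is.

Call $w$ \emph{minimal} if it is looping and no non-empty proper subsequence of
it is. The rule sequence of a shortest loop of a TRS is minimal.
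Theorem~\ref{thm:main} follows from the next result.

\begin{theorem}\label{thm:bound}
  From a finite signature and a sequence $w$ of rules over it, one can compute a
  number $B(w)$ with the following property. If $w$ is minimal, then there is a
  loop for $w$ all of whose positions have length at most $B(w)$.
\end{theorem}

\subsection{Unfolding}\label{sect:intro-unf}

Loop finders compress rewrite sequences into single rules by narrowing, and test
the results for semi-unification~\cite{gts05,payet08,payet18}. Narrowing places
a redex at an existing position of a term, possibly a variable position. A loop
may need a redex strictly below a variable.

\begin{example}\label{ex:unf}
  Let $\cR_0$ consist of the rules
  \[
    r_1=\big(\sy f(y,y,x),\ \sy f(x,\sy c(\sy d(x)),x)\big) \qquad
    r_2=\big(\sy a,\ \sy d(\sy c(\sy b))\big) \qquad
    r_3=(\sy a,\sy b)
  \]
  Omitting the parentheses of unary symbols, we have the loop
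  \[
    \sy f(y,y,\sy{ca}) \to_{r_1} \sy f(\sy{ca},\sy{cdca},\sy{ca})
    \to_{r_2} \sy f(\sy{cdcb},\sy{cdca},\sy{ca})
    \to_{r_3} \sy f(\sy{cdcb},\sy{cdcb},\sy{ca})
  \]
  Here $x$ is instantiated by a term with root $\sy c$, and no side of a rule
  has this root.
\end{example}

Payet asks whether the dependency pair unfolding $\Unf(\cR)$ of a
non-terminating TRS $\cR$ is always
non-terminating~\cite[Section~1.4.1]{payet23}. We show in Section~\ref{sect:unf}
that $\Unf(\cR_0)$ terminates, so the answer is negative. One can repair the
search by guessing a context around each redex. But then there are infinitely
many guesses for each step, and Theorem~\ref{thm:bound} is what makes the search
finite.

\subsection{Deep Steps}\label{sect:intro-proof}

Suppose that a step of a loop is very deep. The terms before and after it agree
on a large top part, so we try to make them equal and delete the step. For a
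minimal $w$, this attempt must fail.

\begin{example}\label{ex:deep}
  Let $r_1=(\sy g(x,x),\sy g(x,\sy s(x)))$ and $r_2=(\sy s(\sy 0),\sy 0)$. The
  sequence $\seq{r_1,r_2}$ is minimal. For every $n$, it has the loop
  \[
    \sy g(\sy s^n(\sy 0),\sy s^n(\sy 0)) \to_{r_1}
    \sy g(\sy s^n(\sy 0),\sy s^{n+1}(\sy 0)) \to_{r_2}
    \sy g(\sy s^n(\sy 0),\sy s^n(\sy 0))
  \]
  Deleting the second step would require $x=\sy s(x)$. This failure of the occurs
  check forces the path to the redex to be periodic, and the loop can be
  simplified by removing periods.
\end{example}

We prove that failure always has this cause, except that consecutive periods may
differ by a power of $\sigma$. We then remove periods, simultaneously in all
terms and in $\sigma$. Removal must respect the places where other steps branch
off a periodic path. The main obstacle is that the number of these places is not
bounded in advance. If $\sigma$ duplicates variables, the path to a single redex
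can leave a periodic part, meet another copy of it further down, leave that one
too, and so on. We show that a step which does this many times can be deleted.

\subsection{Content of the Paper}

Section~\ref{sect:prel} contains preliminaries. In Section~\ref{sect:limit} we
pass to a setting where $\sigma$ is invertible. We bound the number of
repetitions of a self-duplicating term along a path in
Section~\ref{sect:visits}, and the length of periodic parts in
Section~\ref{sect:periodic}. The two theorems are proved in
Section~\ref{sect:bound}. Section~\ref{sect:unf} deals with unfolding,
Section~\ref{sect:related} with related work, and Section~\ref{sect:conclusion}
concludes.

\section{Preliminaries}\label{sect:prel}

\subsection{Terms and Rules}

We follow~\cite{bn98} for terms, positions and substitutions. The signature
$\Sigma$ is finite, and $\alpha\geq 1$ bounds its arities. The entries of a
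position are called \emph{directions}, and $\epsilon$ is the root position. Two
positions are \emph{parallel} if neither is a prefix of the other. For
$\pi\neq\epsilon$, we write $\pi^\infty$ for the infinite word $\pi\pi\cdots$.

A rule is a pair $(l,l')$ of terms where $l$ is not a variable and
$\Var(l')\subseteq\Var(l)$. This is no restriction, since any other pair has a
loop of length one. We write $s\to_{(r,p)}t$ if $r=(l,l')$, $s|_p=l\eta$ and
$t=s[l'\eta]_p$ for some $\eta$, and we omit $p$ when it is irrelevant.

\subsection{Two Known Results}

A term $s$ \emph{semi-unifies} with $t$ if $s\theta\sigma=t\theta$ for some
substitutions $\theta$ and $\sigma$. We use the following facts.
\begin{enumerate}
  \item[(F1)] It is decidable whether $s$ semi-unifies with $t$. If it does,
    suitable $\theta$ and $\sigma$ can be computed~\cite{kmns91}.
  \item[(F2)] For an integer matrix $C$ and an integer vector $b$, the
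    componentwise minimal solutions $g\in\mathbb N^m$ of $Cg=b$ have entries
    bounded by a computable function of $C$ and $b$~\cite{pottier91}.
\end{enumerate}

\subsection{Positions of Loops}

\begin{lemma}\label{lem:test}
  From $w$ and an integer $B$, one can compute a finite set $\mathit{Pairs}(w,B)$
  of pairs of terms such that there is a loop for $w$ with positions of length at
  most $B$ if and only if $s$ semi-unifies with $t$ for some
  $(s,t)\in\mathit{Pairs}(w,B)$.
\end{lemma}
\begin{proof}
  Let $r_i=(l_i,l'_i)$, renamed apart. Choose positions $p_1,\dots,p_k,q$ of
  length at most $B$, and function symbols along them. There are finitely many
  choices. Let $c_1,\dots,c_k,c$ be the contexts with holes at these positions,
  the chosen symbols on the paths to the holes, and distinct new variables
  elsewhere. Let $\xi$ be a new variable. A loop agreeing with the choice exists
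  exactly when some $\theta$ solves the equations $c_i[l'_i]=c_{i+1}[l_{i+1}]$
  for $i<k$ and $c_k[l'_k]=c[\xi]$, and satisfies
  $c_1[l_1]\theta\sigma=\xi\theta$ for some $\sigma$. If the equations have a
  most general unifier $\gamma$, put $(c_1[l_1]\gamma,\xi\gamma)$ into the set.
\end{proof}

\begin{lemma}\label{lem:root}
  Let $w$ be minimal, of length $k$, and let $D$ bound the heights of its
  right-hand sides. There is a loop for $w$ with $|q|\leq kD$ and with
  $p_i=\epsilon$ for some $i$.
\end{lemma}
\begin{proof}
  A step increases the height by at most $D$, and the height of $t_k$ is at least
  $|q|$ plus that of $t_0$. So every loop for $w$ has $|q|\leq kD$.

  Take a loop for $w$ with $t_0$ of least size, and suppose that it has no root
  step. Then $t_0=\sy f(s_1,\dots,s_n)$, $t_k=\sy f(s'_1,\dots,s'_n)$, and each
  $s_d$ rewrites to $s'_d$ by a subsequence of $w$. If $q=\epsilon$, choose $d$
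  such that this subsequence is non-empty; we have $s'_d=s_d\sigma$. If $q=dq'$,
  then $s'_d|_{q'd}=s_d\sigma$, so $s'_d$ is larger than $s_d$ and the subsequence
  is again non-empty. In both cases $s_d$ starts a loop, which is a loop for $w$
  by minimality. This contradicts the choice of $t_0$.
\end{proof}

\section{Loops in the Limit}\label{sect:limit}

Applying $\sigma$ to all terms of a loop gives a loop with the same positions.
So only the eventual behaviour of $\sigma$ matters, and we may treat it as
invertible. Let $\bot$ be a new constant.

\subsection{Shift Graphs}

\begin{definition}
  A \emph{shift graph} is a set $U$ of \emph{nodes} with a bijection
  $u\mapsto u\sigma$ that has finitely many orbits. Each node $u$ has a
  \emph{root} in $\Sigma\cup\{\bot\}$ and \emph{children} $u|_1,\dots,u|_n$ in
  $U$, where $n$ is the arity of the root. The nodes $u$ and $u\sigma$ have the
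  same root, and $(u\sigma)|_d=(u|_d)\sigma$.

  The nodes $u\sigma^j$, $j\in\mathbb Z$, are the \emph{shifts} of $u$.
  Positions of $u$ and \emph{descendants} $u|_\pi$ are defined by iterating the
  child operation. The graph is \emph{admissible} if there are no $u$,
  $\pi\neq\epsilon$ and $j\geq 0$ with $u|_\pi=u\sigma^j$.
\end{definition}

A node with a finite orbit is called \emph{ground}. Its descendants are ground.
In an admissible graph, no path from a ground node meets an orbit twice, because
the exponent $j$ relating the two nodes could be taken non-negative. Hence a
ground node has finitely many positions.

Now let $\sigma$ be a substitution over $\Sigma\cup\{\bot\}$, and let $Y$ be a
finite set of variables. Suppose that, for each $\xi\in Y$, we have
$\Var(\xi\sigma)\subseteq Y$ and some $\xi\sigma^n$ is not a variable. Consider
the formal expressions $t\sigma^n$ with $\Var(t)\subseteq Y$ and
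$n\in\mathbb Z$. Identify $t\sigma^n$ with $t'\sigma^{n'}$ if the terms
$t\sigma^{n+N}$ and $t'\sigma^{n'+N}$ are equal for large $N$. Each expression
equals one in which $t$ is not a variable, and this defines its root and
children.

A \emph{term space} is a set of such expressions that contains $\bot$, is closed
under children and shifts, and has finitely many orbits. Finitely many terms
always lie in a term space: take $\bot$ and the shifts of their subterms and of
the subterms of the $\xi\sigma$.

\begin{example}
  For $\sigma=\{\xi\mapsto\sy s(\xi)\}$, the nodes $\xi\sigma^n$ and $\bot$ form
  a term space. The node $\xi$ has root $\sy s$ and child $\xi\sigma^{-1}$.
\end{example}

A term space is admissible, because no term has an instance of itself as a proper
subterm. It is also \emph{extensional}: nodes with the same root and the same
children are equal. By induction on height, its ground nodes are therefore fixed
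by $\sigma$. The next lemma is a converse to admissibility.

\begin{lemma}\label{lem:realise}
  For every admissible shift graph $V$, there are a term space $U'$ and a map
  $G:V\to U'$ that preserves roots and children and commutes with $\sigma$.
\end{lemma}
\begin{proof}
  Map each ground node to the finite ground term obtained by unfolding it. Choose
  representatives $v_1,\dots,v_m$ of the infinite orbits. For each child of $v_i$
  of the form $v_{i'}\sigma^c$, draw an edge of weight $c$ from $i$ to $i'$. By
  admissibility, all cycles have negative weight. So the largest weight $e_i$ of
  a possibly empty path from $i$ is finite. After replacing each $v_i$ by
  $v_i\sigma^{-e_i}$, all weights lie in $[-K,0]$ for some $K\geq 1$. The edges
  of weight $0$ form an acyclic graph.

  Take variables $\xi_{i,c}$ for $-K\leq c\leq -1$. By recursion along the edges
  of weight $0$, define a term $s_i$ with the root of $v_i$. Its argument for a
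  child $v_{i'}\sigma^c$ is $s_{i'}$ if $c=0$ and $\xi_{i',c}$ if $c<0$. Its
  argument for a ground child is the ground term of that child. Let $\sigma$ map
  $\xi_{i,-1}$ to $s_i$, and $\xi_{i,c}$ to $\xi_{i,c+1}$ for $c<-1$. Then
  $\xi_{i,c}=s_i\sigma^c$ as formal expressions, and we put
  $G(v_i\sigma^n)=s_i\sigma^n$.
\end{proof}

Let $F$ be a map from nodes to nodes that commutes with $\sigma$. We say that $F$
is \emph{faithful at} $u$ if $F(u)$ has the root of $u$ and $F(u)|_d=F(u|_d)$ for
all $d$.

We shall twice use the following construction. Given a map $\rho:U\to U$ that
commutes with $\sigma$, let $U^\rho$ be the shift graph with the nodes and roots
of $U$ in which the $d$-th child of $u$ is $\rho(u|_d)$. Suppose that $U^\rho$ is
admissible. Let $G$ be given by Lemma~\ref{lem:realise}, and put
$F(u)=G(\rho(u))$. Then $G(u)$ has the root of $u$ and the children $F(u|_d)$. So
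$F$ is faithful at $u$ whenever $F(u)=G(u)$, and in particular whenever
$\rho(u)=u$.

\subsection{Limit Loops}

The \emph{letter} of a node $u$ in direction $d$ consists of the root of $u$, the
number $d$, and the family of the children $u|_c$ with $c\neq d$. These children
are the \emph{sides} of the letter. Thus a letter is a context of depth one.
Letters are shifted by shifting their sides. Along a position, a node
\emph{reads} a word of letters.

For nodes of a term space, $u\to_{(r,p)}v$ means that $u$ and $v$ read the same
word along $p$, and that $u|_p=l\eta$ and $v|_p=l'\eta$, where $r=(l,l')$ and
$\eta$ maps variables to nodes. A \emph{limit loop} for $w$ is a term space with
nodes and positions that satisfy~\eqref{eq:loop}, with $p_i=\epsilon$ for some
$i$.

\begin{lemma}\label{lem:limit}
  Let $p_i=\epsilon$ for some $i$. There is a loop for $w$ with positions
  $p_1,\dots,p_k,q$ if and only if there is a limit loop for $w$ with these
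  positions.
\end{lemma}
\begin{proof}
  Given a loop, let $\gamma$ replace by $\bot$ each variable $\xi$ such that all
  $\xi\sigma^n$ are variables. Put $\xi\sigma'=\xi\sigma\gamma$ for the other
  variables. Then $t\gamma\sigma'=t\sigma\gamma$ for all $t$. So the terms
  $t_i\gamma$ form a limit loop in a term space for $\sigma'$.

  Conversely, a limit loop is described by finitely many equations between formal
  expressions. After applying a large power of $\sigma$, they become equations
  between terms. Finally, replace $\bot$ by a new variable fixed by $\sigma$.
\end{proof}

\medskip\noindent\textbf{Standing assumption.}
Until the end of the proof of Theorem~\ref{thm:bound}, $w=\seq{r_1,\dots,r_k}$ is
minimal. Lemmas~\ref{lem:root} and~\ref{lem:limit} provide a limit loop for $w$
with $|q|\leq kD$. Among these, we fix one for which $\sum_i|p_i|$ is least and,
subject to that, the number of orbits of its term space $U$ is least. A quantity
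is \emph{bounded} if it is at most a computable function of $\Sigma$ and $w$.
\medskip

The \emph{rails} of step $i$ are the sequences $x_0,\dots,x_P$ and
$y_0,\dots,y_P$, where $P=|p_i|$ and $x_n,y_n$ are the descendants of
$t_{i-1},t_i$ at the prefix of $p_i$ of length $n$. The \emph{trace} of the step
is the word $\mu_0\cdots\mu_{P-1}$ that both rails read. The step to which this
notation refers will be clear from the context.

The \emph{anchors} are the shifts of the following nodes: the nodes $t_k|_o$ for
proper prefixes $o$ of $q$, and, for each step with rule $(l,l')$, the
descendants of $x_P$ and of $y_P$ at the non-variable positions of $l$ and of
$l'$, respectively. We fix a computable upper bound $e$ on the number of orbits
of anchors.

\begin{lemma}\label{lem:transfer}
  Let $F$ map a shift-closed subset of $U$ containing $t_0,\dots,t_k$ to a term
  space. Suppose that $F$ commutes with $\sigma$ and is faithful at all anchors.
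  \begin{enumerate}
    \item[(a)] We have $F(t_k)|_q=F(t_0)\sigma$, and
      $F(x_P)\to_{(r_i,\epsilon)}F(y_P)$ for each step $i$.
    \item[(b)] If $F$ is faithful at $x_n$ and $y_n$, where $n<P$, and
      $F(x_{n+1})\to_{(r_i,o)}F(y_{n+1})$, then $F(x_n)\to_{(r_i,do)}F(y_n)$,
      where $d$ is the direction of $\mu_n$.
    \item[(c)] There is no non-empty set $S$ of non-root steps such that
      $F(t_{i-1})=F(t_i)$ for $i\in S$ and $F(t_{i-1})\to_{r_i}F(t_i)$ for
      $i\notin S$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Items (a) and (b) follow from the definitions. In (c), the root steps remain
  root steps by (a). Deleting the steps in $S$ would therefore give a limit loop,
  and hence a loop, for a non-empty proper subsequence of $w$.
\end{proof}

\subsection{Links and Webs}

A \emph{link of type} $(i,n)$ is a pair $(x_n\sigma^j,y_n\sigma^j)$, where $x,y$
are the rails of step $i$ and $j\in\mathbb Z$. The type is part of the data of
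the link. The link is \emph{final} if $n=|p_i|$. Otherwise its two nodes have the
same root, and its \emph{direction} is that of $\mu_n$.

A \emph{web} is a finite connected undirected graph whose vertices are nodes and
whose edges are links. If no link of a web is final, all its nodes have the same
root. We can then \emph{move} it in a direction $d$, by replacing each node with
its $d$-th child. A link of type $(i,n)$ and direction $d$ \emph{advances} to a
link of type $(i,n+1)$. Any other link \emph{dies}: its two nodes become equal.
The result is again a web. Links of the same type advance or die together.

\begin{lemma}\label{lem:web}
  Suppose that a web contains $u|_\pi$ and $u\sigma^j$, where $\pi\neq\epsilon$
  and $j\geq 0$. Then it can be moved along $\pi^\infty$ until some link is final,
  and this happens after finitely many moves. After moving along a prefix $o$, it
  contains $u|_{\pi o}$ and $u|_o\sigma^j$.
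\end{lemma}
\begin{proof}
  Let $d$ follow $o$ in $\pi^\infty$. Then $od$ is a prefix of $\pi o$, so $u|_o$
  has a $d$-th child, and the next move is possible if no link is final. If all
  links died, we would have $u|_{\pi o}=u|_o\sigma^j$. This contradicts
  admissibility, since $o$ is a proper prefix of $\pi o$. So some link keeps
  advancing until a link is final.
\end{proof}

\section{Repeated Nodes}\label{sect:visits}

In this section we prove the following result. It uses only the minimality of
$w$.

\begin{proposition}\label{prop:visits}
  Suppose that a node $u$ has shifts of itself at two parallel positions. Then
  every rail contains only a bounded number of shifts of $u$. The bound does not
  depend on $u$.
\end{proposition}

We first fix a node $a$ with a stronger property: $a|_{\pi_0}$ and $a|_{\pi_1}$
are shifts of $a$, for two positions $\pi_0,\pi_1$ that begin with distinct
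directions $d_0,d_1$. To delete a step that meets many shifts of $a$, we identify
the nodes on an initial part of its two rails. This may force us to delete other
steps too. The next definition describes the steps to be deleted.

\subsection{Scaffolds}

\begin{definition}\label{def:scaffold}
  Let $S$ be a non-empty set of steps, with indices
  $0\leq m_i(0)<\dots<m_i(N)\leq|p_i|$ for each $i\in S$. Let $\approx_s$ be the
  equivalence on $U$ generated by the links of type $(i,n)$ with $i\in S$ and
  $n\leq m_i(s)$. These data form a \emph{scaffold of height $N$ on $S$} if, for
  all $i\in S$ and $s<N$, there are indices
  \[ m_i(s)<n_i(s)<n'_i(s)<m_i(s+1), \]
  a rail $z$ of step $i$, and integers $j>j'$ such that
  $z_{n_i(s)}\approx_0 a\sigma^j$ and $z_{n'_i(s)}\approx_0 a\sigma^{j'}$.
\end{definition}

The equivalences $\approx_s$ increase with $s$ and are invariant under shifts.
Let $A_s$ be the set of nodes that are $\approx_s$-equivalent to a shift of $a$.
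Fix the least $T$ with $(3/2)^T>6k$. In the next two lemmas we consider a
scaffold of height $N$.

\begin{lemma}\label{lem:level}
  If $s\leq N-T$ and $a\approx_s a\sigma^j$, then $j=0$.
\end{lemma}
\begin{proof}
  Take a web that joins $a$ to $a\sigma^j$ by generators of $\approx_s$. We shall
  move it along an infinite path, enlarging it on the way, so that no link ever
  becomes final.

  The \emph{age} of a type $(i,n)$ is the number of $s'$ with $s\leq s'<N$ and
  $n_i(s')\leq n$. A link whose type has age less than $T$ is not final. Let
  $\Phi$ be the sum of $(3/2)^{\mathrm{age}}$ over the distinct types of positive
  age that occur in the web. We proceed in rounds. At the start of each round,
  the web contains a shift of $a$ and $\Phi\leq 6k$, so all ages are less than
  $T$. This holds initially, with $\Phi=0$.

  Choose $b\in\{0,1\}$ such that the types of direction $d_b$ contribute at most
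  $\Phi/2$. Move the web along $\pi_b$. Stop at the end of $\pi_b$, or as soon as
  a move makes some link advance to a type $(i,n_i(s'))$ with $s'\geq s$. Ages
  change only at the last move of the round, so all its moves are possible.

  The first move kills the links whose direction is not $d_b$. During the round,
  each age increases by at most one. The only types that can newly have positive
  age are the types $(i,n_i(s))$, and there are at most $k$ of them. So the new
  value of $\Phi$ is at most
  \[ \tfrac32\cdot\tfrac{6k}{2}+\tfrac32 k = 6k. \]
  If we reached the end of $\pi_b$, the web contains a shift of $a$. Otherwise it
  contains a node of $A_0$, by Definition~\ref{def:scaffold}. We then join this
  node to a shift of $a$ by adding generators of $\approx_0$. These have age $0$,
  so $\Phi$ does not change, and the next round can start.

  We obtain an infinite path. The links of the original web never become final,
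  so they all die. Hence $a|_o=a|_o\sigma^j$ for a prefix $o$ of the path. The
  node $a|_o$ has infinitely many positions, so it is not ground. Therefore
  $j=0$.
\end{proof}

So every $u\in A_{N-T}$ has a unique \emph{level} $\lev(u)$ with
$u\approx_{N-T}a\sigma^{\lev(u)}$. If $u\in A_s$ and $s\leq N-T$, then
$u\approx_s a\sigma^{\lev(u)}$.

\begin{lemma}\label{lem:drop}
  Let $s+1\leq N-T$ and $\pi\neq\epsilon$. Suppose that $u$ and $u|_\pi$ are in
  $A_s$. Then there are prefixes $o,o'$ of $\pi$, with $o$ shorter than $o'$, such
  that $u|_o$ and $u|_{o'}$ are in $A_{s+1}$ and $\lev(u|_o)>\lev(u|_{o'})$.
\end{lemma}
\begin{proof}
  Suppose not. Then the levels of the nodes of $A_{s+1}$ met along $\pi$ never
  decrease. In particular, $j=\lev(u|_\pi)-\lev(u)$ is non-negative, and all these
  levels lie in $[\lev(u),\lev(u)+j]$.

  Join $u|_\pi$ to $u\sigma^j$ by a web of generators of $\approx_s$. By
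  Lemma~\ref{lem:web}, we can move it along $\pi^\infty$ until, for the first
  time, some link has a type of the form $(i,m_i(s+1))$. Up to that moment, the
  nodes of the web are $\approx_{s+1}$-equivalent to each other. So
  $u|_{\pi o}\approx_{s+1}u|_o\sigma^j$ for every prefix $o$ traversed. Write such
  a prefix as $o=\pi^c\bar o$, with $\bar o$ a proper prefix of $\pi$. By
  induction on $c$,
  \[ u|_o\approx_{s+1}u|_{\bar o}\,\sigma^{cj}. \]
  If $u|_o\in A_{s+1}$, it follows that $u|_{\bar o}\in A_{s+1}$ and
  $\lev(u|_o)=\lev(u|_{\bar o})+cj$. Hence the levels of the nodes
  $u|_o\in A_{s+1}$ never decrease along the whole traversed prefix of
  $\pi^\infty$.

  However, the link that stopped the process has gone through the types
  $(i,n_i(s))$ and $(i,n'_i(s))$. At these two moments the web lay in $A_{s+1}$,
  and by Definition~\ref{def:scaffold} its level was smaller at the second one.
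  This is a contradiction.
\end{proof}

\subsection{Deleting Steps}

\begin{lemma}\label{lem:scaffold}
  There are bounded numbers $N_1,\dots,N_k$, independent of $a$, such that every
  scaffold on a set of $c$ steps has height less than $N_c$.
\end{lemma}
\begin{proof}
  We use downward induction on $c$, with $N_{k+1}=0$. Put
  \[ M=3N_{c+1}+1,\qquad s^*=2(e+2kM+1),\qquad N_c=s^*+1+T+N_{c+1}. \]
  Suppose that there is a scaffold of height $N\geq N_c$ on $S$, where $|S|=c$.

  \smallskip\noindent\emph{Case 1: a rail of some step $i\notin S$ has $M$ nodes
  in $A_{s^*}$.} Let $v_0<\dots<v_{M-1}$ be their indices. For
  $0\leq s\leq N_{c+1}$, put $m'_i(s)=v_{3s}$, and put
  $m'_{i'}(s)=m_{i'}(s^*+1+s)$ for $i'\in S$. The equivalence $\approx_0$ of these
  new data contains the old $\approx_{s^*+1}$. Lemma~\ref{lem:drop}, applied to
  the part of the rail from $v_{3s+1}$ to $v_{3s+2}$, provides $n_i(s)$ and
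  $n'_i(s)$. We thus have a scaffold of height $N_{c+1}$ on $S\cup\{i\}$, against
  the induction hypothesis.

  \smallskip\noindent\emph{Case 2: there is no such rail.} Call a node
  \emph{protected} if it is an anchor or a shift of a node on a rail of a step
  outside $S$. At most $e+2kM$ orbits in $A_{s^*}$ are protected. So there is an
  even $s\leq s^*-2$ such that $A_{s+2}\setminus A_s$ contains no protected node.
  Define
  \[
    \rho(u)=\begin{cases}
      a\sigma^{\lev(u)} & \text{if } u\in A_{s+1},\\
      \bot & \text{if } u\in A_{s+2}\setminus A_{s+1},\\
      u & \text{otherwise.}
    \end{cases}
  \]

  We check that $U^\rho$ is admissible. Consider a non-empty path of $U^\rho$ from
  a node $u$ to $u\sigma^j$, with $j\geq 0$. It avoids $\bot$. If it also avoids
  the orbit of $a$, it is a path of $U$, which is impossible. Otherwise, rotate
  it so that it starts in that orbit, and cut it at its visits to the orbit. One
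  of the pieces, suitably shifted, leads from $a$ to $a\sigma^{j'}$ with
  $j'\geq 0$. Let $\pi$ be its sequence of directions. In $U$, the node $a|_\pi$
  is then in $A_{s+1}$ and has level $j'$, and the nodes strictly between $a$ and
  $a|_\pi$ are outside $A_{s+2}$. This contradicts Lemma~\ref{lem:drop} for $s+1$.

  Let $G$ and $F$ be the maps associated with $\rho$. Let $i\in S$. We show by
  downward induction that $F(x_n)=F(y_n)$ for $n\leq n_i(s)$. For $n=n_i(s)$, the
  two nodes are in $A_{s+1}$ and have the same level, so they have the same image
  under $\rho$. Let $n<n_i(s)$. The corresponding children of $x_n$ and $y_n$ have
  equal images under $F$, so extensionality gives $G(x_n)=G(y_n)$. As
  $x_n\approx_{s+1}y_n$, either $\rho(x_n)=\rho(y_n)$ or $\rho$ fixes both nodes.
  In both cases $F(x_n)=F(y_n)$.

  In particular, $F(t_{i-1})=F(t_i)$ for $i\in S$. We have also shown that $G$ is
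  constant on the classes of $\approx_s$. So $F(u)=G(a\sigma^{\lev(u)})=G(u)$ for
  $u\in A_s$. Thus $F$ is faithful on $A_s$ and outside $A_{s+2}$, hence at all
  protected nodes. By Lemma~\ref{lem:transfer}(a,b), it preserves the steps
  outside $S$. The steps in $S$ are not root steps, since $N\geq 1$. This
  contradicts Lemma~\ref{lem:transfer}(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:visits}]
  Let $\Pi$ be the set of positions $\pi\neq\epsilon$ such that $u|_\pi$ is a
  shift of $u$, and let $o$ be their longest common prefix. If $o$ were in $\Pi$,
  induction on length would show that all elements of $\Pi$ are powers of $o$. But
  two of them are parallel. So $o$ is a proper prefix of all of them, and two of
  them differ just after $o$. Hence $a=u|_o$ has the property assumed in this
  section, and a path between two shifts of $u$ passes through a shift of $a$.

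  Suppose that a rail of step $i$ contains $3N_1+2$ shifts of $u$. Then it contains
  shifts of $a$ at indices $v_0<\dots<v_{3N_1}$. Their exponents strictly decrease,
  by admissibility. So $m_i(s)=v_{3s}$ defines a scaffold of height $N_1$ on
  $\{i\}$, against Lemma~\ref{lem:scaffold}.
\end{proof}

\section{Periodic Traces}\label{sect:periodic}

Let $\tau\geq 1$ and $j\geq 0$. A word $\nu$ of letters is
\emph{$(\tau,j)$-periodic} if $\nu_{n+\tau}=\nu_n\sigma^j$ whenever both letters
exist.

\begin{proposition}\label{prop:periodic}
  There is a number $\Theta(\tau)$, computable from $\Sigma$, $w$ and $\tau$, such
  that for all $j\geq 0$, every $(\tau,j)$-periodic factor of a trace has length
  less than $\Theta(\tau)$.
\end{proposition}

In this section, bounds may also depend on $\tau$, but not on $j$.

\subsection{Runs and Breaks}

Fix such a factor, of length at least $2\tau$. Extend it to a $(\tau,j)$-periodic
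word $(\Lambda_n)_{n\in\mathbb Z}$. Let $\cL$ be the set of all infinite words
$\Lambda_n\Lambda_{n+1}\cdots$ and their shifts. This set is closed under shifts
and under removal of the first letter. Each of its words is determined by its
first $\tau$ letters. The sides of its letters lie in at most $\tau\alpha$ orbits,
and each of these orbits supplies a side among any $\tau$ consecutive letters.

\begin{lemma}\label{lem:unique}
  If a node reads the first $2\tau$ letters of both $\omega\in\cL$ and
  $\omega'\in\cL$, then $\omega=\omega'$.
\end{lemma}
\begin{proof}
  Otherwise the words first differ at an index $n<\tau$. The two letters at this
  index are letters of the same node $v$, so their directions $d,d'$ differ. As
  $v|_{d'}$ is a side of $\omega_n$, the node $v|_{d'}\sigma^j$ is a side of
  $\omega_{n+\tau}$, and hence a proper descendant of $v|_d$. Symmetrically,
  $v|_d\sigma^j$ is a proper descendant of $v|_{d'}$. So $v|_d\sigma^{2j}$ is a
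  proper descendant of $v|_d$, against admissibility.
\end{proof}

Let $\run(u)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of the
prefixes of words of $\cL$ that $u$ reads. It is invariant under shifts. If
$\run(u)\geq 2\tau$, let $\omega_u$ be the unique word given by
Lemma~\ref{lem:unique}, and let $u\seq c$ be the node reached from $u$ by reading
its first $c$ letters, for $c\leq\run(u)$. If $\run(u)-c\geq 2\tau$, then
$\run(u\seq c)=\run(u)-c$, and $\omega_{u\seq c}$ is $\omega_u$ without its first
$c$ letters.

Consider a step, a rail $z$ of it, and an index $n$ with $\run(z_n)>2\tau$. Let
$c(z,n)$ be the length of the longest common prefix of $\omega_{z_n}$ and
$\mu_n\cdots\mu_{P-1}$.

\begin{definition}
  An index $b$ is a \emph{break} of the step if $b=P$, or if $b=n+c(z,n)$ for some
  rail $z$ and index $n$ with $\run(z_n)>2\tau$ and $c(z,n)\leq 2\tau$. The
  \emph{zone} of a break $b$ is the interval $[b^-,b]$, where $b^-\leq b$ is the
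  least index such that $\mu_{b^-}\cdots\mu_{b-1}$ is a prefix of a word of $\cL$.
\end{definition}

\begin{lemma}\label{lem:breaks}
  \begin{enumerate}
    \item[(a)] Each step has a bounded number of breaks.
    \item[(b)] Let $\run(z_n)>2\tau$ and $c=c(z,n)$. If $n+c$ is a break, then $n$
      lies in its zone. Otherwise $\run(x_n)=\run(y_n)=c$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) Let $b<P$ be a break, with witnesses $z$ and $n$. The node $z_b$ has the
  letter $\mu_b$, and also a different letter that occurs in $\omega_{z_n}$. Their
  directions differ, so $z_{b+1}$ is a side of the latter. Assign to $b$ the rail
  $z$ and the orbit $O$ of $z_{b+1}$. There are at most $2\tau\alpha$ possible
  pairs $(z,O)$.

  Suppose that more than $2\tau+1$ breaks receive the same pair. Let $b_1$ be the
  first and $b$ the last, and let $n$ be the witness of $b$. Then
  $n\geq b-2\tau\geq b_1+1$, so $z_n$ is a descendant of $z_{b_1+1}\in O$. The node
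  $z_n$ reads $2\tau$ letters of a word of $\cL$, and two of these letters have a
  side in $O$. So $z_{b_1+1}$ has shifts of itself at two parallel positions. By
  Proposition~\ref{prop:visits}, the rail $z$ meets $O$ a bounded number of times.

  (b) The first claim holds by the definition of zones. Suppose that $n+c$ is not a
  break. Both $x_n$ and $y_n$ read the first $c$ letters of $\omega_{z_n}$. If one
  of them read more than $\max(c,2\tau)$ letters of this word, then its rail and
  the index $\max(n,n+c-2\tau)$ would witness that $n+c$ is a break. As
  $\run(z_n)>2\tau$, it follows that $c>2\tau$ and that both nodes read exactly $c$
  letters of $\omega_{z_n}$. Lemma~\ref{lem:unique} gives the claim.
\end{proof}

\subsection{Ground Sides}

\begin{lemma}\label{lem:ground}
  If all sides of the letters $\Lambda_n$ are ground, then the factor has bounded
  length.
\end{lemma}
\begin{proof}
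  Here $\Lambda_{n+\tau}=\Lambda_n$, as ground nodes are fixed by $\sigma$. Consider
  the values $\run(u)$ for anchors $u$, and the values $b-b^-$, $\run(x_b)$ and
  $\run(y_b)$ for all breaks $b$ of all steps. There are boundedly many of them. So
  there is a bounded $\theta>4\tau$ such that none lies in $[\theta/2,\theta]$.

  We remove one period from the first long run on each path. Form a shift graph $V$
  by adding to $U$ a new node $u^*$ for each $u$ with $\run(u)<\theta$, with
  $u^*\sigma=(u\sigma)^*$. Put
  \[
    \chi(u)=u^* \ \text{ if } \run(u)<\theta, \qquad
    \chi(u)=u\seq\tau\in U \ \text{ otherwise.}
  \]
  The node $u^*$ has the root of $u$ and the children $\chi(u|_d)$. A path from a
  node to one of its shifts stays within $U$ or within the new nodes, so $V$ is
  admissible. Let $G$ be given by Lemma~\ref{lem:realise}, and put
  $F(u)=G(\chi(u))$.

  The map $F$ is faithful at $u$ if $\run(u)<\theta$. We check that it is also
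  faithful if $\run(u)>\theta$. The node $\chi(u)=u\seq\tau$ has the first letter
  of $\omega_u$, and its child in that direction is
  $u\seq{\tau+1}=\chi(u\seq1)$. It remains to see that $F(v)=G(v)$ for each side
  $v$ of this letter. Every node with $\run$ at least $\tau$ has $v$ as a proper
  descendant. So all descendants of $v$ have $\run$ less than $\tau$, and
  $F(v)=G(v)$ follows by induction on height. In particular, $F$ is faithful at the
  anchors.

  Consider a step. Let $n_1$ be the least index at which its trace has a factor of
  length $\theta$ that is a prefix of a word of $\cL$. Put $n_1=P+1$ if there is
  none. We claim that $\run(z_n)\neq\theta$ for both rails $z$ and all $n<n_1$.
  Suppose that $\run(z_n)=\theta$. Then $c=c(z,n)$ is less than $\theta$, as
  $n<n_1$. By Lemma~\ref{lem:breaks}(b), $b=n+c$ is a break and $b^-\leq n$. As
  $b^-<n_1$, we have $b-b^-<\theta$. The choice of $\theta$ now gives
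  $c\leq b-b^-<\theta/2$. But then $\run(z_b)=\theta-c$ lies in
  $[\theta/2,\theta]$, a contradiction.

  So $F$ is faithful on both rails before $n_1$. If $n_1=P+1$, it preserves the step
  and its position. Otherwise $F(x_{n_1})=G(x_{n_1+\tau})$ and
  $F(y_{n_1})=G(y_{n_1+\tau})$. Since $G$ preserves roots and children,
  $F(t_{i-1})\to_{r_i}F(t_i)$ then holds at a position of length $P-\tau$. We have
  obtained a limit loop for $w$. As $\sum_i|p_i|$ is least, the second case never
  occurs. So the factor has length less than $\theta$.
\end{proof}

\subsection{Non-Ground Sides}

The next proof adapts the reduction to linear Diophantine equations that bounds
the exponent of periodicity in word and context equations~\cite{kp96,ss98}.

\begin{lemma}\label{lem:nonground}
  If some side of a letter $\Lambda_n$ is not ground, then the factor has bounded
  length.
\end{lemma}
\begin{proof}
  \emph{Runs are finite.} Suppose that $\run(u)=\infty$. As there are finitely many
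  orbits, $u\seq{n'\tau}=u\seq{n\tau}\sigma^c$ for some $n<n'$ and $c$, and $c<0$
  by admissibility. Comparing the words of these nodes gives
  $\omega_u\sigma^{n'j}=\omega_u\sigma^{nj+c}$. So a positive power of $\sigma$
  fixes all sides, a contradiction.

  \smallskip\noindent\emph{The linear system.} In each step, and for each of its
  breaks $b$, \emph{mark} the index $b^-$ and the indices in $[b-2\tau,b]$. Consider
  the values of $\run$ at the anchors, at $x_n$ and $y_n$ for marked $n$, and at a
  rail node where the factor starts. Let $\kappa_0<\dots<\kappa_m$ consist of
  $\kappa_0=2\tau$ and those of these values that exceed $2\tau$. The number $m$ is
  bounded, and it suffices to bound $\kappa_m$. For $1\leq h\leq m$, put
  \[ g_h=\lfloor(\kappa_h-\kappa_{h-1}-1)/\tau\rfloor . \]

  A \emph{stretch} is a pair $n<n'$ of consecutive marked indices of a step such
  that $n+1$ is unmarked and lies in a zone $[b^-,b]$. Then $b^-\leq n$ and
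  $n'\leq b-2\tau$. So $\omega_{x_n}=\omega_{y_n}$, and for both rails $z$ we have
  $z_{n'}=z_n\seq{n'-n}$ and $\run(z_{n'})=\run(z_n)-(n'-n)\geq 2\tau$. Put
  \[ I_z=\{h \mid \run(z_{n'})<\kappa_h\leq\run(z_n)\}. \]
  The sum of $\kappa_h-\kappa_{h-1}$ over $I_z$ is $n'-n$ for both rails. Since
  $\tau g_h<\kappa_h-\kappa_{h-1}\leq\tau(g_h+1)$, the integer
  $\sum_{h\in I_x}g_h-\sum_{h\in I_y}g_h$ has absolute value at most $m$.

  Taking one equation per stretch, we see that $g$ solves a linear system of bounded
  size with bounded coefficients and constants. If $g$ is a minimal solution, then
  (F2) bounds $g$, and hence $\kappa_m$. Suppose that it is not. Subtracting a
  smaller solution gives a vector $\delta\neq 0$ with $0\leq\delta\leq g$ and
  \begin{equation}\label{eq:balance}
    \sum_{h\in I_x}\delta_h=\sum_{h\in I_y}\delta_h \qquad\text{for every stretch.}
  \end{equation}
  We derive a contradiction by removing $\delta_h$ periods between $\kappa_{h-1}$
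  and $\kappa_h$.

  \smallskip\noindent\emph{Removing periods.} Let $J_h$ be the set of integers in
  $(\kappa_{h-1},\kappa_{h-1}+\tau\delta_h]$, and let $J$ be the union of the $J_h$.
  The set $J$ contains none of the $\kappa_h$. Define
  \[
    \rho(u)=u\seq{\run(u)-\kappa_{h-1}}\,\sigma^{-j\delta_h}
    \ \text{ if } \run(u)\in J_h, \qquad \rho(u)=u \ \text{ if } \run(u)\notin J.
  \]
  Each edge of $U^\rho$ is a non-empty path of $U$ followed by a shift with a
  non-positive exponent. So $U^\rho$ is admissible. The associated map $F$ is
  faithful at every node whose $\run$ is not in $J$. This includes the anchors and
  the rail nodes with marked indices.

  The image $F(U)$ is a term space, and it is the image of the nodes whose $\run$
  is not in $J$. Every value between $2\tau$ and $\kappa_m$ is taken by $\run$, and
  $J$ is non-empty. Hence $F(U)$ has fewer orbits than $U$.

  Write $F(\omega)$ for the word obtained by applying $F$ to the sides of $\omega$.
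  Let $\run(u)=\kappa_h$, $v=u\seq{\kappa_h-\kappa_{h-1}}$ and
  $c=\kappa_h-\kappa_{h-1}-\tau\delta_h$. By faithfulness, $F(u)$ reads the first
  $c$ letters of $F(\omega_u)$ and arrives at
  $F(u\seq c)=F(v\sigma^{-j\delta_h})$. By periodicity, the word of
  $v\sigma^{-j\delta_h}$ is $\omega_u$ without its first $c$ letters. We can
  therefore iterate, and we obtain the following for each stretch $n<n'$ and each
  rail $z$.
  \begin{quote}
    $(*)$ With $\Delta=\sum_{h\in I_z}\delta_h$, the node $F(z_n)$ reads the first
    $n'-n-\tau\Delta$ letters of $F(\omega_{z_n})$ and arrives at
    $F(z_{n'})\sigma^{-j\Delta}$.
  \end{quote}

  \smallskip\noindent\emph{The steps survive.} Consider step $i$. Call an index
  \emph{good} if it is marked or lies in no zone. The indices $0$ and $P$ are good.
  We show by downward induction on good $n$ that $F(x_n)\to_{r_i}F(y_n)$ at a
  position of length at most $P-n$. For $n=P$, this is
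  Lemma~\ref{lem:transfer}(a). Let $n<P$.
  \begin{itemize}
    \item Suppose that $\run(x_n),\run(y_n)\notin J$ and that $n+1$ is good. Then
      Lemma~\ref{lem:transfer}(b) applies.
    \item Suppose that $n+1$ is not good. Then $n$ lies in a zone, because the
      first index of a zone is marked. So $n$ is marked and starts a stretch
      $n<n'$. By $(*)$ and~\eqref{eq:balance}, $F(x_n)$ and $F(y_n)$ read the same
      word, of length at most $n'-n$. They arrive at $F(x_{n'})$ and $F(y_{n'})$,
      both shifted by the same exponent. The induction hypothesis for $n'$ applies.
    \item Suppose that $\run(z_n)\in J_h$ for some rail $z$. Then $n$ is unmarked,
      so it lies in no zone. By Lemma~\ref{lem:breaks}(b), both rails have the same
      value $c$ of $\run$ at $n$, and both follow $\omega_{z_n}$ for $c$ letters.
      With $n'=n+c-\kappa_{h-1}$, we get
      \[
        F(x_n)=F(x_{n'})\sigma^{-j\delta_h}, \qquad
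        F(y_n)=F(y_{n'})\sigma^{-j\delta_h}.
      \]
      The indices in $[n,n')$ are unmarked, as their values of $\run$ are in $J_h$.
      So none of them starts a zone, and $n'$ is good. The induction hypothesis for
      $n'$ applies.
  \end{itemize}
  Taking $n=0$, we obtain a limit loop for $w$ in $F(U)$ whose positions are no
  longer than before. This contradicts the choice of $U$.
\end{proof}

Lemmas~\ref{lem:ground} and~\ref{lem:nonground} together prove
Proposition~\ref{prop:periodic}.

\section{Bounding the Positions}\label{sect:bound}

We now try to delete all steps that are much deeper than the others. If this
fails, we find a long periodic factor in a trace.

\begin{lemma}\label{lem:gap}
  There is an increasing function $f$ with $f(L)>L$, computable uniformly in
  $\Sigma$ and $w$, such that the following holds for all $L$. If $|p_i|>L$ for
  some $i$, then $L<|p_i|\leq f(L)$ for some $i$.
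\end{lemma}
\begin{proof}
  Call step $i$ \emph{short} if $|p_i|\leq L$, and \emph{long} otherwise. Let $E$
  consist of the anchors and the shifts of the rail nodes of the short steps. Let
  $M$ consist of $E$, the children of its nodes, and the shifts of $t_0,\dots,t_k$.
  Then $M$ has at most $m=(\alpha+1)(e+2k(L+1))+k+1$ orbits. Put
  \[
    \Theta=\max_{1\leq\tau\leq m}\Theta(\tau), \qquad
    f(L)=3m+\big(k(3m+1)+1\big)(\Theta+1).
  \]
  Suppose that long steps exist and that all of them have $|p_i|>f(L)$.

  \smallskip\noindent\emph{A quotient of $M$.} Let $\sim_s$ be the equivalence on
  $U$ generated by the links of type $(i,n)$ with $i$ long and $n\leq s$. For
  $s\leq 3m$, none of these links is final. So $u\sim_s v$ implies that $u$ and $v$
  have the same root and that $u|_d\sim_{s+1}v|_d$ for all $d$.

  Call $u$ \emph{$s$-twisted} if $u\sim_s u\sigma^c$ for some $c\neq 0$. Call two
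  orbits \emph{$s$-related} if they contain $\sim_s$-equivalent nodes. As $s$ grows,
  the resulting partition of the orbits of $M$ changes at most $m-1$ times, and the
  set of twisted orbits of $M$ changes at most $m$ times. So there is $s<2m$ such
  that neither changes from $s$ to $s+1$. From now on, ``twisted'' means
  $s$-twisted.

  For $u,v\in M$, write $u\equiv v$ if $u\sim_s v$, or if $u$ is twisted and
  $u\sim_s v\sigma^c$ for some $c$. This is a shift-invariant equivalence. We claim
  that
  \begin{equation}\label{eq:stable}
    u\sim_{s+1}v \ \text{ implies }\ u\equiv v \qquad\text{for } u,v\in M.
  \end{equation}
  Indeed, the choice of $s$ gives $u\sim_s v\sigma^c$ for some $c$. If $c\neq 0$,
  then $v\sim_{s+1}v\sigma^c$, so $v$ and $u$ are twisted, again by the choice of
  $s$.

  Similarly, the children of a twisted node of $E$ are $(s+1)$-twisted, hence
  twisted. Together with~\eqref{eq:stable}, this shows that $\equiv$-equivalent
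  nodes of $E$ have the same root and $\equiv$-equivalent children. So
  $V=M/{\equiv}$ becomes a shift graph as follows. A class that contains a node of
  $E$ inherits its root and the classes of its children. The other classes have
  root $\bot$.

  If $V$ were admissible, the quotient map followed by the map of
  Lemma~\ref{lem:realise} would be faithful on $E$. It would preserve the short
  steps, and it would identify $t_{i-1}$ with $t_i$ for each long step $i$. This
  contradicts Lemma~\ref{lem:transfer}(c).

  \smallskip\noindent\emph{A periodic factor.} So $V$ has a path
  $C_0,\dots,C_\tau$ with $\tau\geq 1$, $C_\tau=C_0\sigma^{j_0}$ and $j_0\geq 0$.
  Take a shortest one. Then $C_0,\dots,C_{\tau-1}$ lie in distinct orbits: otherwise
  the path splits into two shorter such paths whose exponents add up to $j_0$, and
  one of these exponents is non-negative. Hence $\tau\leq m$.

  Let $\pi=d_0\cdots d_{\tau-1}$ be the directions of the path. Choose
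  $u_n\in C_n\cap E$ for $n<\tau$, and put $u=u_0$ and $u_\tau=u\sigma^{j_0}$. Then
  $u_n|_{d_n}\sim_s u_{n+1}\sigma^{c_n}$, where we may take $c_n=0$ unless $u_{n+1}$
  is twisted. By induction along $\pi$, we get
  \[ u|_\pi\sim_{3m}u\sigma^j \]
  for $j=j_0+c_0+\dots+c_{\tau-1}$. If no $u_n$ is twisted, then $j=j_0\geq 0$.
  Otherwise $u$ is twisted, since this property passes to children along the path.
  We may then add to $j$ any multiple of some non-zero integer. So we may assume
  $j\geq 0$ in all cases.

  Join $u|_\pi$ to $u\sigma^j$ by a web of generators of $\sim_{3m}$. Its links have
  at most $k(3m+1)$ types. By Lemma~\ref{lem:web}, we can move it along $\pi^\infty$
  until a link becomes final. This takes more than $f(L)-3m$ moves, and at most
  $k(3m+1)$ of them kill a link. Hence there are $\Theta$ consecutive moves in which
  no link dies.

  During these moves, all nodes of the web read the same word $\nu$. Let
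  $\lambda_0\lambda_1\cdots$ be the word read by $u$ along the relevant prefix of
  $\pi^\infty$. At move $n$, the web contains a node that reads $\lambda_{n+\tau}$
  and a node that reads $\lambda_n\sigma^j$. Indexing $\nu$ by the moves, we get
  $\nu_n=\lambda_{n+\tau}=\lambda_n\sigma^j$, and so
  $\nu_{n+\tau}=\lambda_{n+\tau}\sigma^j=\nu_n\sigma^j$. The link that eventually
  becomes final advances during all these moves. So a shift of $\nu$ is a
  $(\tau,j)$-periodic factor of a trace, of length $\Theta$. This contradicts
  Proposition~\ref{prop:periodic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
  Suppose that some $|p_i|$ exceeds $f^k(0)$. By Lemma~\ref{lem:gap}, each of the
  $k$ disjoint intervals $(f^n(0),f^{n+1}(0)]$, $0\leq n<k$, then contains the length
  of the position of another step. This would require more than $k$ steps. So
  $|p_i|\leq f^k(0)$ for all $i$. By Lemma~\ref{lem:limit}, we can take
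  $B(w)=\max(f^k(0),kD)$. The computation of this number does not depend on whether
  $w$ is minimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Some non-empty subsequence of $w$ is looping exactly when some subsequence $w'$ is
  minimal. By Theorem~\ref{thm:bound} and Lemma~\ref{lem:test}, this happens exactly
  when, for some non-empty subsequence $w'$, a pair of $\mathit{Pairs}(w',B(w'))$
  passes the semi-unification test. By (F1), these finitely many tests are
  effective, and a successful one yields a loop. For the second statement, consider
  the finitely many sequences of $k$ rules of $\cR$.
\end{proof}

\begin{corollary}
  There is an algorithm that, given a finite TRS that has a loop, returns a loop of
  least length.
\end{corollary}
\begin{proof}
  Apply Theorem~\ref{thm:main} for $k=1,2,\dots$ until it succeeds.
\end{proof}

\section{Incompleteness of Unfolding}\label{sect:unf}

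We use the definition of $\Unf(\cR)$ given in~\cite[Section~1.4.1]{payet23}. It is
the least set of rules that contains the dependency pairs of $\cR$ and is closed
under two operations. The first narrows a right-hand side with a rule or a
dependency pair. The second narrows a left-hand side with a reversed rule or a
reversed dependency pair. In both, the unifier is applied to the whole rule.
Dependency pairs are used only at the root. Rules of $\cR$ are used below the root,
including at variable positions.

\begin{proposition}\label{prop:unf}
  The TRS $\cR_0$ of Example~\ref{ex:unf} has a loop of length three, and
  $\Unf(\cR_0)$ is terminating.
\end{proposition}
\begin{proof}
  The loop is given in Example~\ref{ex:unf}. The only dependency pair is
  $\big(\sy F(y,y,x),\sy F(x,\sy c(\sy d(x)),x)\big)$. Every side of a rule of
  $\cR_0$ has its root in $\Gamma=\{\sy f,\sy a,\sy b,\sy d\}$. We claim that, up to
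  renaming, every element of $\Unf(\cR_0)$ has the form
  $\big(\sy F(s_1,s_2,s_3),\sy F(t_1,t_2,t_3)\big)$, where:
  \begin{enumerate}
    \item[(i)] $\sy F$ does not occur in the arguments, every variable of the
      right-hand side occurs in $s_3$, and $(s_1,s_2)$ shares no variable with $s_3$;
    \item[(ii)] either $(s_1,s_2)=(y,y)$, or both $s_1$ and $s_2$ have their root in
      $\Gamma$;
    \item[(iii)] either $(s_3,t_1,t_2,t_3)=(x,x,\sy c(\sy d(x)),x)$, or $t_1$ has its
      root in $\Gamma$ and $t_2$ has root $\sy c$.
  \end{enumerate}

  The dependency pair has this form. Narrowing with a rule of $\cR_0$ preserves (i),
  and it affects only one of the tuples $(s_1,s_2)$ and $(s_3,t_1,t_2,t_3)$. In the
  first alternative of (ii) or (iii), it can only take place at an occurrence of the
  variable, since no left-hand side has root $\sy c$ or $\sy d$. The variable is then
  instantiated by a side of a rule, which leads to the second alternative. The second
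  alternatives are preserved.

  Narrowing with the dependency pair is never possible. It would unify the right-hand
  side of one rule of the above form with the left-hand side of another. As $t_2$ has
  root $\sy c$, item (ii) would force $s_1=s_2=y$. But $t_1$ and $t_2$ do not unify,
  by (iii). This proves the claim.

  Suppose that $\Unf(\cR_0)$ is not terminating, and take a non-terminating term
  whose proper subterms terminate. By (i), its reducts also have terminating
  arguments. So an infinite rewrite sequence from it contains two root steps with
  only non-root steps between them. Rewriting with $\Unf(\cR_0)$ changes neither the
  root of a term nor its maximal initial string of symbols $\sy c$ and $\sy d$.

  After the first root step, the second argument has root $\sy c$. So the rule of the
  second root step has $s_1=s_2=y$. Hence the instances of $t_1$ and $t_2$ produced by
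  the first root step have the same initial string. This contradicts (iii): either the
  lengths of the two strings differ by two, or exactly one of them begins with $\sy c$.
\end{proof}

\section{Related Work}\label{sect:related}

\begin{itemize}
  \item \emph{String rewriting.} Kurth~\cite{kurth96} studies one-rule systems with
    loops of length at most three. Geser and Zantema~\cite{gz99} characterise the
    existence of loops by looping forward closures; see also~\cite{zg96}.
    Geser~\cite{geser02} takes the decidability of loops of bounded length as the
    starting point for studying how long shortest loops can be.
    Theorem~\ref{thm:main} extends that decidability result to all finite TRSs.
  \item \emph{Loop detection for terms.} The methods
    of~\cite{gts05,payet08,payet18} combine narrowing with semi-unification, and
    Lemma~\ref{lem:test} is the same kind of test. Payet~\cite{payet18} already
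    observes that rule elimination and the selection of disagreement pairs can miss
    loops. Proposition~\ref{prop:unf} concerns the full unfolding, with no elimination
    or selection. Thiemann et al.~\cite{tsgs10} decide whether a \emph{given} loop is a
    loop under various strategies, which is a different problem from finding one.
  \item \emph{Context unification.} If $\sigma$ is required to be the identity,
    then~\eqref{eq:loop} is a context unification problem, and these are
    decidable~\cite{jez19}. One-step rewrite constraints are closely tied to the
    stratified fragment~\cite{ntt00}, which was solved earlier by
    Schmidt-Schau{\ss}~\cite{ss02}. These results do not cover an unknown substitution
    applied to an unknown term. Conversely, semi-unification has an unknown
    substitution but no unknown contexts, and it becomes undecidable when several such
    substitutions are allowed~\cite{ktu93}. A loop involves both kinds of unknown.
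  \item \emph{Techniques.} Graphs whose weights count applications of a substitution
    are familiar from semi-unification~\cite{kmns91} and from the analysis of recursive
    binary clauses~\cite{dvb90}. Lemma~\ref{lem:realise} is a version of the cycle
    condition used there. The plan of forcing a periodic context and then bounding its
    exponent follows~\cite{ss02}, and the linear system of Lemma~\ref{lem:nonground}
    follows~\cite{kp96,ss98}. The potential in Lemma~\ref{lem:level} is in the style of
    Erd\H{o}s and Selfridge~\cite{es73}. To our knowledge, the deletion of steps by
    scaffolds is new. It is what makes the periodicity argument work in the presence of
    a duplicating substitution.
\end{itemize}

\section{Conclusion}\label{sect:conclusion}

We have shown that the existence of a loop of length at most $k$ is decidable for
finite TRSs under unrestricted rewriting. The unknown number of steps is thus the only
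source of undecidability in loop detection: the start term, the positions and the
substitution can all be found effectively. We have also shown that dependency pair
unfolding can miss such a loop.

The bound $B(w)$ is far too large for an implementation, and we have not determined the
complexity of the problem. Our proof deletes steps, so it leaves open whether one can
decide that a prescribed, non-minimal sequence of rules is looping. It also leaves open
the corresponding question for loops under an evaluation strategy.

\end{document}
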